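# How Many Hashing Rounds Does Attention Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

SMYRF approximates attention by running several rounds of balanced clustering on queries and keys. Its exactness guarantee assumes that a constant number of rounds brings every query together with all of its heavy keys. We ask what this constant is for the best possible clusterings, when the cluster size may not grow with the sequence length. For tied queries and keys of equal norm in dimension $d$, the answer is $(1+o(1))\sqrt d$, and we determine it exactly for every $d\le 12$. The upper bound comes from a deterministic asymmetric hash, in which each key reads a word off its coordinates and finds a permutation that the word does not contain as a subsequence. For untied queries and keys, two rounds suffice when $d\le 3$, but no bound in terms of $d$ exists once $d\ge4$. With at most $T$ heavy entries per row and column, the worst case then needs exactly $\lfloor T/2\rfloor+1$ rounds.

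## 1 Introduction

Clustering methods reduce the quadratic cost of attention by evaluating only those query-key pairs that share a cluster [1, 2, 3]. A single clustering separates some important pairs, so Reformer [2] and SMYRF [1] repeat the process $H$ times. The number $H$ is tuned by experiment. Daras et al. [1] prove that SMYRF is exact under three assumptions, the last of which is that a small constant $H$ catches every large inner product.

We ask when clusterings with this property exist. There are two natural guesses for the number of rounds. If each token is in at most $T$ important pairs, these pairs split into $T$ matchings, so $T$ rounds suffice. If important pairs are close in $\mathbb R^d$, then $d+1$ shifted grids suffice. Which parameter matters turns out to depend on the feature that separates SMYRF from Reformer: whether queries and keys may be different vectors.

**Our Contributions:**

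**1)** We give an asymmetric hash that catches every heavy pair of tied attention whenever $d\le \ell(H)$. Here $\ell(H)=(1-o(1))H^2$ is the length of the shortest word that contains all permutations of $H$ letters as subsequences.

**2)** We show that if $d>H^2-H+1$, every method needs clusters of polynomial size, even if it may inspect the whole attention map.

**3)** We deduce that the optimal number of rounds is $(1+o(1))\sqrt d$. The best earlier technique we know, from recent work on tree covers [4], yields $2\lceil\sqrt d\rceil$.

**4)** We extend the upper bound to all bounded-degree attention patterns of asymptotic dimension less than $d$.

**5)** We determine the exact number of rounds for untied attention in every dimension $d\geq4$, and show that two rounds suffice in lower dimensions.

## 2 Background

An *instance* consists of queries $q_1,\dots,q_N$ and keys $k_1,\dots,k_N$ in $\mathbb R^d$, where $d\ge2$. Its attention map is
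$$M_{ij}=\frac{e^{q_i\cdot k_j}}{\sum_l e^{q_i\cdot k_l}}.$$
The instance is *tied* if $q_i=k_i=x_i$ for all $i$ and all $x_i$ have the same norm $R$. This norm is arbitrary, so every temperature is allowed. For a tied instance,
$$M_{ij}=\frac{e^{-\|x_i-x_j\|_2^2/2}}{Z_i},\qquad Z_i=\sum_l e^{-\|x_i-x_l\|_2^2/2}\ge1. \tag{1}$$

Let $\ell(H)$ be the least length of a word over $[H]=\{1,\dots,H\}$ that contains every permutation of $[H]$ as a subsequence, not necessarily consecutive. Its first seven values are $1,3,7,12,19,28,39$ [6]. Kleitman and Kwiatkowski [7] proved that for every $\varepsilon>0$ there is a constant $c_\varepsilon$ with
$$\ell(H)\ge H^2-c_\varepsilon H^{7/4+\varepsilon}. \tag{2}$$
See [8] for a survey.

A class of graphs has *asymptotic dimension at most $m$* if for every $r$ there is a $D$ with the following property. The vertices of each graph in the class are covered by $m+1$ sets, each a union of pieces that have diameter at most $D$ and pairwise distance greater than $r$. Distances are measured in the whole graph.

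## 3 Covering Attention with Clustering

### 3.1 Motivation

Shifted grids guarantee that some one round contains the entire neighborhood of a query. Attention needs less, because a query may meet different keys in different rounds. In addition, the query and the key of one token need not be placed in the same cluster. Our algorithm uses both freedoms.

### 3.2 Problem Formulation

Following [1], a *round* with cluster size $C$ partitions the queries and keys into $N/C$ clusters, each with exactly $C$ queries and $C$ keys.

For an integer $T\ge1$, call a pair $(i,j)$ *heavy* if $M_{ij}>1/(T+1)$. Each query is in at most $T$ heavy pairs. A sequence of rounds *covers* the instance if every heavy pair shares a cluster in at least one round.

**Attention Covering:** We want the fewest rounds for which $C$ can be chosen independently of $N$. As in [1], we assume that $C$ divides $N$.

- $h(d)$ is the least $H$ such that, for every $T$, some $C=C(d,T)$ allows every tied instance to be covered in $H$ rounds.
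- $u(d,T)$ is the least $H$ such that some $C=C(d,T)$ allows every instance with at most $T$ heavy pairs per key to be covered in $H$ rounds.

Some condition on keys is necessary in the second definition, since a key meets at most $HC$ queries.

A cover gives an approximation guarantee. Count each colliding pair once, by dividing its weight by its number of collisions as in [2]. Each row of the resulting map is a softmax restricted to a superset of the heavy keys. Its $\ell_1$ error is therefore at most twice the weight of the non-heavy keys.

### 3.3 Round Complexity of Attention Covering

**Theorem 1 (Tied attention).**

**(a)** *If $d\le\ell(H)$, then $h(d)\le H$. If clusters may be padded with dummy tokens, one can take $C=T\,(d\log_2(T+1))^{O(d)}$, with at most $4N/C+1$ clusters per round.*

**(b)** *Let $d>H^2-H+1$ and $T\ge(22d^3)^d$. For all large $n$ there is a tied instance with $N=n^{d-1}$ in which any $H$ clusterings that cover the heavy pairs, balanced or not, have a cluster with at least*
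$$c_d\,N^{1-H(H-1)/(d-1)}$$
*keys, where $c_d>0$.*

Combining the two parts with (2) gives the answer to our question.

**Corollary 1.** *For every $\varepsilon>0$,*
$$\sqrt d\ \le\ h(d)\ \le\ \sqrt d+O_\varepsilon\!\left(d^{3/8+\varepsilon}\right).$$

The upper bound does not depend on Euclidean geometry.

**Theorem 2 (General patterns).** *Consider a class of bipartite graphs between $N$ queries and $N$ keys, with bounded degree and asymptotic dimension at most $d-1$. If $d\le\ell(H)$, their edges can be covered in $H$ rounds with a cluster size that depends only on the class.*

Reformer normalizes only its keys, and it masks the diagonal. Its heavy pairs are thus nearest-neighbor pairs at varying scales. The next statement handles these at the cost of one dimension.

**Corollary 2.** *Let the keys be distinct unit vectors. Let $S_i$ be the set of keys within some distance $\rho_i\ge0$ of $k_i$, and suppose $|S_i|\le T$. If $d+1\le\ell(H)$, then $H$ rounds with $C=C(d,T)$ bring every query $i$ together with every key of $S_i$.*

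Without tying, the dimension stops controlling the number of rounds.

**Theorem 3 (Untied attention).** *For $d\le3$ we have $u(d,T)\le2$. For $d\ge4$ we have*
$$u(d,T)=\lfloor T/2\rfloor+1.$$

The lower bound holds for arbitrary clusterings, so no transformation of queries and keys can avoid it. All proofs are in the Supplementary Material.

### 3.4 Proposed algorithm: Permutation Hashing

We use $H$ shifted grids on the integer lattice. In round $t\in[H]$, the label of $z\in\mathbb Z^d$ is
$$b_t(z)=\left\lfloor \frac{z+t\mathbf 1}{H}\right\rfloor ,$$
where $\mathbf 1$ is the all-ones vector and floors are taken coordinatewise.

**1)** Project the tokens radially onto the surface of a cube, scaled so that heavy pairs are very close.

**2)** A query at $y$ takes the most likely value $z$ of $\lfloor y+\tau\mathbf 1\rfloor$, for $\tau$ uniform in $[0,1)$. Its label in round $t$ is $b_t(z)$.

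**3)** A key at $y$ walks from $\lfloor y\rfloor$ to $\lceil y\rceil$, raising its non-integer coordinates in decreasing order of fractional part. Each step changes the label of exactly one round, so the walk spells a word over $[H]$.

**4)** The key finds a permutation that is not a subsequence of this word. It processes the rounds in that order, each time taking the label of the first point of the walk that it has not yet matched.

**5)** Merge the buckets of equal labels into balanced clusters, and compute dense attention in each.

**Why a missing permutation helps:** Every nearby query rounds to a point of the key's walk, so the key only has to match each of these points once. For example, take $H=3$ and a walk $z^0,\dots,z^6$ with word $123123$, which omits $321$. The key matches $z^0,z^1,z^2$ in round 3, then $z^3,z^4$ in round 2, and finally $z^5,z^6$ in round 1.

**Computational Complexity:** For each set of rounds, dynamic programming finds the longest prefix of the walk that those rounds can match. Step 4 thus takes $2^H\operatorname{poly}(d)=2^{O(\sqrt d)}$ operations per key. Buckets are formed by sorting, so the total time is $O(N\log N)$ for fixed $d$ and $T$.

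## 4 Values in concrete dimensions

Theorem 1 and the known values of $\ell$ give the following exact results.

| $d$ | 2–3 | 4–7 | 8–12 | 14–19 | 22–28 | 32–39 |
|---|---|---|---|---|---|---|
| $h(d)$ | 2 | 3 | 4 | 5 | 6 | 7 |

We also have $\ell(H)\ge\ell(H-1)+H$. Indeed, some letter first appears at position $H$ or later, and the rest of the word must contain all permutations of the other letters. Hence $\ell(10)\ge66$. Since $8^2-8+1<64$, the head dimension of BERT has $h(64)\in\{9,10\}$.

These values concern the limit of long sequences. Our cluster sizes are at least exponential in $d$, and we make no claim of a practical speedup.

## 5 Related work

Reformer [2] and SMYRF [1] use random hashes that can miss heavy pairs. Hashing without false negatives has been studied for near-neighbor search [16], with query time as the objective. Here we minimize the number of hash tables.

The use of $d+1$ shifted grids is classical [14]. By Lebesgue's covering theorem, that many are necessary if each small ball must lie in a single cell; see [15, Lemma 18].

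The closest results concern tree covers of general metrics, where a quadratic saving from covering only pairs was recently found. Petruschka, Petruschka and Tzalik [4] turn $k$ trees, one of which serves all pairs at any given point, into $O(\sqrt k)$ trees that serve every pair. Their bipartite step uses $2\lceil\sqrt k\rceil$ labelings, and it can be applied to shifted grids. Chen, Huang, Tan and Xu [5] prove a lower bound with the same quadratic dependence, by applying an equivariant Borsuk–Ulam theorem to vectors of labels on a specially built metric. The order $\sqrt d$ is thus foreshadowed by these papers, and our lower bound is close in spirit to [5]. The sharp constant, the exact values and the connection with words containing all permutations are, to our knowledge, new.

The walk in Step 3 lists the vertices of a simplex in the Freudenthal–Kuhn triangulation [13]. The topological input to our lower bound is Karasev's cube coloring theorem [9].

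For untied attention, heavy pairs form an incidence graph of points and halfspaces. Hunter, Milojević, Sudakov and Tomon [17] showed that such graphs without 4-cycles can have unbounded average degree in $\mathbb R^4$. Tomon [18] constructed point-rectangle incidence graphs of large girth and average degree. The exact value in Theorem 3 needs nearly regular graphs, and we obtain regular ones from finite groups. Turning rectangles into halfspaces by exponentiation is a known device [19].

## 6 Conclusions

With clusters of bounded size, tied attention needs $(1+o(1))\sqrt d$ hashing rounds, however small the threshold for a heavy weight. Untied attention can need a number of rounds proportional to its sparsity parameter, already in dimension four. The constant-round assumption of [1] can therefore be met for all tied instances, while for untied ones it requires further structure in the data.

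---

# Supplementary Material

## A Permutation Hashing

Let $Y_d$ be the set of points of $\mathbb R^d$ with at least one integer coordinate.

**Lemma 1.** *If $d\le\ell(H)$, there are maps $F_t,G_t:Y_d\to\mathbb Z^d$, for $t\in[H]$, such that:*

1. *If $\|y-y'\|_\infty<1/(2d)$, then $F_t(y)=G_t(y')$ for some $t$.*
2. *For every $t$ and every label $a$, the set $F_t^{-1}(a)\cup G_t^{-1}(a)$ has $\ell_\infty$-diameter at most $H+1$.*

*Proof.* Fix $y\in Y_d$. As $\tau$ increases through $[0,1)$, the point $\lfloor y+\tau\mathbf 1\rfloor$ rises once in each non-integer coordinate of $y$, in decreasing order of fractional part. Breaking ties arbitrarily, we get a walk
$$\lfloor y\rfloor=z^0,z^1,\dots,z^p=\lceil y\rceil,\qquad p\le d-1,$$
which raises one coordinate per step and contains all these roundings.

**Queries.** Some value $z^*(y)$ of the rounding is taken on an interval of $\tau$ of length at least $1/d$. Put $F_t(y)=b_t(z^*(y))$.

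Let $\tau$ be the midpoint of that interval. Every coordinate of $y+\tau\mathbf 1-z^*(y)$ lies in $[\frac1{2d},1-\frac1{2d}]$. So $\|y-y'\|_\infty<1/(2d)$ implies $\lfloor y'+\tau\mathbf 1\rfloor=z^*(y)$. In particular, $z^*(y)$ lies on the walk of $y'$.

**Keys.** Let $z^0,\dots,z^p$ now be the walk of $y'$. A step that raises a coordinate to the value $v$ changes $b_t$ exactly when $H$ divides $v+t$. Thus step $j$ changes the label of exactly one round $w_j\in[H]$. Since $p<\ell(H)$, some permutation $\pi$ of $[H]$ is not a subsequence of $w_1\cdots w_p$.

Set $j_0=0$. For $r=1,2,\dots$, put
$$G_{\pi(r)}(y')=b_{\pi(r)}(z^{j_{r-1}}),$$
and let $j_r$ be the least $j>j_{r-1}$ with $w_j=\pi(r)$. The chosen label equals $b_{\pi(r)}(z^j)$ for all $j_{r-1}\le j<j_r$.

If $j_r$ does not exist, the label matches all remaining points of the walk. We then stop, and set $G_t(y')=b_t(z^0)$ in the unused rounds. This happens for some $r\le H$, since otherwise $j_1<\dots<j_H$ would exhibit $\pi$ as a subsequence.

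Every point $z$ of the walk therefore has $b_t(z)=G_t(y')$ for some $t$. Taking $z=z^*(y)$ proves the first claim.

For the second claim, each label given to a point is $b_t(z)$ for a lattice point $z$ within $\ell_\infty$-distance $1$ of it. The fibers of $b_t$ have diameter $H-1$. ∎

## B Balancing the buckets

**Lemma 2.** *Suppose $N$ queries and $N$ keys are partitioned into buckets, each with at most $s$ queries and at most $s$ keys.*

1. *The buckets can be merged into at most $4N/s+1$ groups obeying the same size bound.*
2. *There is a $C=C(s)$ such that, whenever $C$ divides $N$, they can be merged into clusters with exactly $C$ queries and $C$ keys.*

*Proof.* For the first claim, add buckets to the current group until the next one does not fit, and then open a new group. Any two consecutive groups contain more than $s$ of the $2N$ vectors.

For the second, call the number of queries minus the number of keys in a bucket its *excess*. The excesses lie in $[-s,s]$ and sum to zero. Order the buckets so that each excess has sign opposite to the preceding partial sum, whenever that sum is nonzero. All partial sums then lie in $[-s,s]$.

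By the pigeonhole principle, some nonempty set of at most $2s+1$ buckets has total excess zero. Remove it and repeat. This produces groups with $p$ queries and $p$ keys, for various $p\le s'=s(2s+1)$.

Let $B=s'!$. Combine groups of the same size $p$ into bundles of size exactly $B$, for as long as possible. The leftover groups have total size less than $s'B$, and this total is a multiple of $B$ when $B$ divides $N$. Take $C=s'B$. Complete the leftovers to one cluster using bundles, and combine the remaining bundles $s'$ at a time. ∎

For all our upper bounds it thus suffices to construct buckets of bounded size.

## C Tied attention

### C.1 Proof of Theorem 1(a)

Since $\ell(d)\ge d$, we may assume $H\le d$. Put $\rho=\sqrt{2\ln(T+1)}>1$. By (1), heavy pairs satisfy $\|x_i-x_j\|_2<\rho$.

**Removing crowded tokens.** Tile $\mathbb R^d$ by cubes of Euclidean diameter $\delta=1/(2\rho)$. Call a token *crowded* if its cube contains at least $2(T+1)$ tokens.

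Suppose $(i,j)$ is heavy and $\|x_l-x_j\|_2\le\delta$. Then
$$M_{il}\ge e^{-\rho\delta-\delta^2/2}M_{ij}\ge e^{-5/8}M_{ij}>\frac1{2(T+1)}.$$
Row $i$ sums to one, so $j$ is not crowded. Since $M_{ii}\ge M_{ij}$, the pair $(i,i)$ is also heavy, and $i$ is not crowded either. We put the queries and keys of crowded tokens in singleton buckets.

**Hashing the other tokens.** Let $\Lambda=\lfloor R/(4d^{3/2}\rho)\rfloor$. If $\Lambda=0$, use a single bucket, whose diameter is less than $8d^{3/2}\rho$. Otherwise $\Lambda\ge R/(8d^{3/2}\rho)$, and we put
$$y_i=\Lambda\,x_i/\|x_i\|_\infty .$$
One coordinate of $y_i$ is $\pm\Lambda$, so $y_i\in Y_d$.

Every norm satisfies $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Using $\|x_i\|_\infty\ge R/\sqrt d$, we find that heavy pairs have
$$\|y_i-y_j\|_\infty<\frac{2\Lambda\sqrt d\,\rho}{R}\le\frac1{2d}.$$
By Lemma 1, the query labels $F_t(y_i)$ and the key labels $G_t(y_j)$ cover them.

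In the other direction, $x_i=Ry_i/\|y_i\|_2$ and $\|y_i\|_2\ge\Lambda$, so
$$\|x_i-x_j\|_2\le\frac{2R\sqrt d}{\Lambda}\|y_i-y_j\|_\infty\le16d^2\rho\,\|y_i-y_j\|_\infty .$$
In either case, every bucket has Euclidean diameter at most $D=16d^2(H+1)\rho$. It meets at most $(2+D\sqrt d/\delta)^d$ cubes of the tiling. Hence it contains at most
$$2(T+1)\left(2+64\,d^{5/2}(H+1)\ln(T+1)\right)^d$$
queries, and at most as many keys. Both statements now follow from Lemma 2. ∎

### C.2 Proof of Theorem 1(b)

We use the following theorem of Karasev [9]. Call two lattice points *adjacent* if their $\ell_\infty$-distance is one.

> If $[n]^m$ is colored with $K\le m$ colors, some connected monochromatic set has at least $c(m,K)\,n^{m-K+1}$ points, where $c(m,K)>0$.

Put $m=d-1$, $K=H^2-H+1\le m$ and $w=2m^3$.

**The instance.** Let $R=2n\sqrt m$. For $v\in[n]^m$ define
$$x_v=\left(v/w,\ \sqrt{R^2-\|v/w\|_2^2}\right)\in\mathbb R^d .$$
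Since $\|v/w\|_2\le R/2$, the last coordinate is a 1-Lipschitz function of $v/w$. Therefore
$$\|v-v'\|_2^2/w^2\le\|x_v-x_{v'}\|_2^2\le2\|v-v'\|_2^2/w^2 .$$
It follows that $Z_v\le(1+\sqrt{2\pi}\,w)^m<(4w)^m$. If $\|v-v'\|_\infty\le w$, then $M_{vv'}>(4ew)^{-m}\ge1/(T+1)$, so the pair is heavy.

Suppose that $H$ clusterings, with at most $C$ keys per cluster, cover these pairs. We will color the inner cube $V=\{w+1,\dots,n-w\}^m$ with $K$ colors.

**The coloring.** For $v\in V$, let $W_v=v+\{-w,\dots,w\}^m$. The *mass* of a cluster at $v$ is the fraction of the keys in $W_v$ that it contains. List the masses in round $t$ as $p_{t,1}\ge p_{t,2}\ge\cdots$, padded with zeros. They sum to one, so $p_{t,j}\le1/j$.

The $H$ clusters that contain query $v$ together contain all keys of $W_v$. Hence $\sum_tp_{t,1}\ge1$.

Set $n_t=H-1$ for $t<H$, and $n_H=H$. Then $\sum_tn_t=K$, and
$$\sum_{t=1}^H\sum_{j=1}^{n_t}(p_{t,j}-p_{t,j+1})\ \ge\ 1-\sum_{t=1}^H\frac1{n_t+1}\ =\ \frac1{H(H+1)}\ \ge\ \frac1{2K}.$$
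One of the $K$ differences is therefore at least $\gamma=1/(2m^2)$. Color $v$ by the index $(t,j)$ of such a difference.

**Monochromatic sets are small.** Between adjacent points, each mass changes by at most $m/(2w+1)<\gamma/2$. If $v$ has color $(t,j)$, the $j$ clusters of round $t$ with the largest masses at $v$ therefore remain strictly ahead of all others at every adjacent point.

Consequently, this set of $j$ clusters is constant on any connected set $S$ of color $(t,j)$. Fix one of these clusters. It has positive mass at every $v\in S$, and each of its keys lies in at most $(2w+1)^m$ windows. Thus $|S|\le C(2w+1)^m$.

Karasev's theorem now gives
$$C(2w+1)^m\ge c(m,K)\,(n-2w)^{m-H(H-1)}.$$
As $N=n^m$, this is the claimed bound for $n\ge4w$. Taking $n$ to be a large multiple of any proposed cluster size shows that $h(d)>H$. ∎

## D General patterns

### D.1 Proof of Theorem 2

Put $r_0=3d(H+1)$. Apply the definition of asymptotic dimension with $r=2r_0+1$. This gives sets $U_1,\dots,U_d$ whose pieces have diameter at most $D$. Map each vertex $v$ to the point $y(v)$ with coordinates
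$$y(v)_c=\min\left\{\frac{\operatorname{dist}(v,U_c)}{3d},\ 3H\right\},\qquad c\in[d].$$
Some coordinate is zero, so $y(v)\in Y_d$. The images of adjacent vertices differ by at most $1/(3d)$ in each coordinate. By Lemma 1, the two ends of every edge receive equal labels in some round.

As buckets, take the connected components of the subgraphs induced by the label classes. These still cover all edges.

Consider a bucket, a vertex $v$ in it, and an index $c$ with $y(v)_c=0$. By Lemma 1, every vertex of the bucket has $c$-th coordinate at most $H+1<3H$. So it lies within distance $r_0$ of a piece of $U_c$. Distinct pieces are more than $2r_0+1$ apart, so adjacent vertices have the same piece. The bucket therefore has diameter at most $D+2r_0$ in the whole graph. Degrees are bounded, so its size is bounded, and Lemma 2 applies. ∎

We will use one observation twice. Take one side of a bipartite graph, and join two of its vertices if they have a common neighbor. An upper bound on the asymptotic dimension of these one-sided graphs also holds for the bipartite graphs. Indeed, distances on that side are exactly doubled, and each non-isolated vertex of the other side can join the piece of a neighbor. Isolated vertices form their own pieces.

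### D.2 Proof of Corollary 2

We use a theorem of Liu and Norin [12, Theorem 1.3].

> Fix a function $f$ and a metric space of Assouad–Nagata dimension at most $m\geq1$. Consider families of bounded subsets in which each ball of radius $r$ meets at most $f(r/s)$ pairwise disjoint members of diameter at least $s$. Their intersection graphs have asymptotic dimension at most $m+1$.

The unit sphere of $\mathbb R^d$ has Assouad–Nagata dimension $d-1$.

Cover $\mathbb R^d$ by $\kappa=\kappa(d)$ cones with a given apex $x$ and angular diameter at most $1/2$. If $a,b$ lie in one cone and $\|a-x\|_2\le\|b-x\|_2$, then
$$\|a-b\|_2\le\|b-x\|_2-\tfrac12\|a-x\|_2. \tag{3}$$

First let $x$ be a key, and consider the centers $k_i$ in one cone that have $x\in S_i$. By (3), the set $S_i$ of the farthest center contains all of them. So $x$ lies in at most $\kappa T$ sets, and degrees are bounded.

Next consider pairwise disjoint sets $S_i$ of diameter at least $s$ that meet the ball $B(x,r)$. Their centers satisfy $\|k_i-k_j\|_2>\rho_j\ge s/2$. By a volume bound, at most $(1+8r/s)^d$ of them are within $2r$ of $x$.

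Each cone contains at most one other center. Otherwise, with $k_j$ the farther of two, (3) would give $\|k_i-k_j\|_2<\|k_j-x\|_2-r\le\rho_j$.

The intersection graphs of the sets $S_i$ thus have asymptotic dimension at most $d$. Apply the observation above and Theorem 2. ∎

## E Untied attention: proof of Theorem 3

### E.1 Two rounds for $d\le3$

We may assume $d=3$ and $N>T^2$. Join two keys if they are heavy for a common query. We claim that this is a *string graph*, that is, an intersection graph of curves in the plane. String graphs have asymptotic dimension at most two [11]. Since $\ell(2)=3$, the claim, the observation in D.1 and Theorem 2 give the result.

Keys with no heavy pair are isolated vertices and can be ignored. For every other key $k$, let $P_k$ be the convex hull of the queries for which it is heavy.

Suppose $v\in P_k$ and $v\cdot k'\ge v\cdot k$. Then one of these queries has $q\cdot k'\ge q\cdot k$, so $k'$ is heavy for it too. In particular $0\notin P_k$, since otherwise all $N$ keys would be heavy for one of at most $T$ queries.

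Let $R_k$ be the radial projection of $P_k$ onto the unit sphere. It is a convex spherical polygon, possibly degenerate. Keys with a common query have intersecting polygons. Conversely, if $v\in R_k\cap R_{k'}$, we may assume by symmetry that $v\cdot k'\ge v\cdot k$. Then the two keys have a common query.

Choose a point in each nonempty pairwise intersection, and join the chosen points of $R_k$ by a polygonal curve inside $R_k$. Stereographic projection from a point on none of the curves proves the claim.

### E.2 Upper bound in every dimension

Alon, Ding, Oporowski and Vertigan [10] proved the following.

> For every $H$, the edges of any graph of maximum degree at most $2H-1$ can be colored with $H$ colors so that monochromatic components have size bounded in terms of $H$ alone.

Apply this to the graph of heavy pairs with $H=\lfloor T/2\rfloor+1$. Use the components of color $t$ as the buckets of round $t$, and apply Lemma 2.

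### E.3 Lower bound for $d\ge4$

It suffices to treat $d=4$ and $T\ge2$. Fix $C$. We construct an instance, with $N$ divisible by $C$, whose heavy pairs form a $T$-regular graph with no cycle of length at most $2C$.

In such an instance each cluster induces a forest, so one round covers fewer than $2N$ of the $TN$ heavy pairs. More than $T/2$ rounds are therefore needed.

**A finite group.** Let $\Phi$ be the free product of $T$ cyclic groups $J_1,\dots,J_T$, each of order $T$. Free products of finite groups are residually finite. So there is a homomorphism from $\Phi$ to a finite group $S$ that kills no nonempty reduced word with at most $C$ factors.

Let $W$ be the intersection of the kernels of *all* homomorphisms $\Phi\to S$. There are finitely many, so $\Gamma=\Phi/W$ is finite. The short reduced words remain nontrivial in $\Gamma$. In particular, each $J_i$ embeds in $\Gamma$.

Every endomorphism of $\Phi$ maps $W$ into itself. Hence for each $I\subseteq[T]$ there is an endomorphism $\phi_I$ of $\Gamma$ that fixes $J_i$ pointwise for $i\in I$ and kills the other factors.

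In $\Gamma$, put $A_i=\langle J_1,\dots,J_i\rangle$ and $B_i=\langle J_i,\dots,J_T\rangle$. An element of $A_i\cap B_i$ is fixed by $\phi_{\{1,\dots,i\}}\circ\phi_{\{i,\dots,T\}}=\phi_{\{i\}}$, whose image is $J_i$. Thus
$$A_i\cap B_i=J_i. \tag{4}$$

**The graph.** The keys are the elements of $X=\Gamma\times[C]$, on which $\Gamma$ acts by right multiplication in the first factor. Let $N=|X|$. For each $i$ and each $J_i$-orbit, create a query adjacent to the keys of that orbit.

There are $N$ queries, and the graph is $T$-regular. Consecutive queries on a cycle have different indices $i$. A cycle of length $2p$ therefore gives a reduced word with $p$ factors that is trivial in $\Gamma$. Hence $p>C$.

**The vectors.** The orbits of $A_1\subseteq\dots\subseteq A_T$ form nested partitions of $X$. So there is a bijection $\xi:X\to[N]$ under which all of these orbits are intervals. Choose $\eta:X\to[N]$ in the same way for the groups $B_i$.

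By (4), the neighborhood of each query has the form
$$\{g\in X:\ a\le\xi(g)\le a',\ \ b\le\eta(g)\le b'\}$$
for some integers $a,a',b,b'$. For $\beta>1$, represent the key $g$ and this query by
$$k=\left(\beta^{2\xi(g)},\ \beta^{-2\xi(g)},\ \beta^{2\eta(g)},\ \beta^{-2\eta(g)}\right),\qquad q=-\left(\beta^{-2a'-1},\ \beta^{2a-1},\ \beta^{-2b'-1},\ \beta^{2b-1}\right).$$
Then $q\cdot k\in[-4/\beta,0]$ for adjacent pairs, and $q\cdot k\le-\beta$ for all other pairs. As $\beta\to\infty$, the attention weights tend to $1/T$ on the edges and to $0$ elsewhere. For large $\beta$, the heavy pairs are exactly the edges. ∎

## F Things that remain open

We have not determined $h(d)$ exactly in every dimension. The first open case is $h(13)\in\{4,5\}$. Better estimates of $\ell$ cannot close the gap completely, because $\ell(H)\le H^2-2H+4<H^2-H+1$ for $H\ge4$ [6, 8].

Our hash treats queries and keys differently even when they are the same vectors. We do not know whether $(1+o(1))\sqrt d$ rounds suffice if both must use one hash function.
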